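# TANGENT-FREE PAIRWISE AFFINITIES FOR CLUSTERING INTERSECTING MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for clustering manifolds that cross in codimension one usually rest on a representation step, which estimates tangents or tests several observations jointly before the graph is built. We show that this step can be omitted, and we quantify the cost. Consider smooth compact connected $d$-dimensional manifolds, sampled with densities bounded above and below, with a known lower bound on their crossing angles. We construct a local affinity that is a fixed function of two positions. With high probability, ordinary normalized spectral clustering with this affinity misclassifies an $O((\log n/n)^{1/d})$ fraction of the $n$ observations. The mean squared error of the spectral embedding obeys the same bound. For that error we prove a matching lower bound, which covers every local affinity fixed before sampling whose maximum degree is comparable to its average degree. For noiseless curves, we also give a rigid-motion-invariant affinity that makes only polylogarithmically many errors when every tangent is replaced by an independent, uniformly random line.

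## 1 INTRODUCTION

Two nearby observations do not reveal whether they lie on the same manifold, because a smooth manifold can pass through any two points. This is the usual reason for using tangent estimates or multiway affinities near an intersection (Agarwal et al., 2005; Arias-Castro et al., 2017). It leaves a quantitative question: how much must the representation of an observation know about its manifold for spectral clustering to succeed?

Intersection-aware Tangent-decomposition Clustering (ITC; Anonymous, 2027) gives one answer. It attaches one projector to each observation, forms a radius-supported pairwise graph, and rounds the bottom eigenvectors. On two noiseless orthogonal segments at a fixed radius, it is consistent if the projectors converge to the true tangents outside a set of $o(n)$ observations. Its route to this hypothesis is a certificate based on witness bins, together with an assumption on the local fitting routine.

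We keep that architecture and change the affinity. The accuracy hypothesis can then be removed altogether. Each observation is assigned, from its position alone, to a guessed affine model or to one witness for such a model. The witnesses are joined in series, so a path between neighboring models exists only when all of them are present in the sample. No single edge tests a tangent, but connectivity does. Heavy edges form one backbone for each manifold, and light edges attach the remaining observations.

We prove three results:

- **A fixed affinity.** For any number of smooth manifolds of a common dimension with a known angle bound, a deterministic function of two positions gives error $O(r)$ at radius $r$. The radius may shrink to order $(\log n/n)^{1/d}$, and noise up to a small multiple of $r$ is allowed (Theorem 4.1).
- **Random tangents.** For noiseless curves crossing at nonzero angles, projectors drawn independently of the data suffice, with an affinity given by a single formula (Theorem 4.2).
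- **A matching lower bound.** Among local affinities fixed before sampling and satisfying a degree bound, the embedding error on two crossing discs cannot have smaller worst-case order than $(\log n/n)^{1/d}$ (Theorem 4.3).

## 2 Related Work

**Geometric representations.** Arias-Castro et al. (2017) use local covariances to separate two manifolds outside an $O(r)$ neighborhood of their intersection. Their guarantee is for connected components after points near the intersection are removed. Other methods use local flatness of tuples (Arias-Castro et al., 2011), angle-constrained paths (García Trillos et al., 2023; Chen & Li, 2026), paths of simplices (Chen et al., 2025), or nearly collinear triples (Alaluusua et al., 2025). In each case, the weight of a pair depends on other observations. Theorem 4.1 reaches the scale $(\log n/n)^{1/d}$ of the covariance and simplex methods without that dependence.

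**Pairwise kernels.** Bungert & Slepčev (2025) identify the limit of the normalized Laplacian for nonincreasing radial kernels on two intersecting manifolds. The limit decouples unless the manifolds have equal dimension and meet in codimension one, in which case they are glued together. Our construction covers that case, and our lower bound is proved there. Its first step extends the radial cut computation of Anonymous (2027, Proposition B.48) to arbitrary kernels by averaging over rigid motions.

**Borrowed ideas.** The pigeonhole test on witnesses adapts Theorem D.3 of Anonymous (2027). Guessing and then verifying a model is the principle of RANSAC (Fischler & Bolles, 1981), and computing a conjunction by a series connection goes back to Shannon (1938). Grouping aligned position–direction pairs is standard in models of contour perception (Citti & Sarti, 2006), where the directions are measured from an image. Our spectral lemma follows the energy arguments of Peng et al. (2015) and Anonymous (2027, Theorem B.38), with rounding as in Lei & Rinaldo (2015).

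## 3 Problem Setup and Method

Let $\mathcal M_1,\dots,\mathcal M_M\subset\mathbb R^D$ be smooth compact connected submanifolds of dimension $1\le d<D$, with or without boundary. Write $T_k(p)$ for the tangent projector of $\mathcal M_k$ at $p$. Matrix norms without a subscript are operator norms. For $0<\vartheta\le1$, the manifolds are *$\vartheta$-separated* if

$$\|T_k(p)-T_l(p)\|\ge\vartheta\qquad(k\ne l,\ p\in\mathcal M_k\cap\mathcal M_l).$$

Thus $\vartheta$ bounds the sine of the largest principal angle from below. Shared tangent directions and multiple intersections are allowed.

We observe $x_i=q_i+\xi_i$ for $1\le i\le n$. The latent points $q_i\sim\mu_{y_i}$ are independent, and $\mu_k$ has a density on $\mathcal M_k$ bounded above and away from zero. The noise is arbitrary subject to $\|\xi_i\|\le\nu$. Each class $I_k=\{i:y_i=k\}$ has at least $\pi_0n$ members, where $\pi_0>0$. A *configuration* consists of the manifolds, their densities, and $\pi_0$.

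### 3.1 Spectral backend and error measures

Let $W$ be a symmetric nonnegative matrix with zero diagonal. Write $d_i$ for its degrees, $d_{\max}$ and $\bar d$ for their maximum and average, and $D_W=\operatorname{diag}(d_i)$. Let $U$ contain any orthonormal bottom-$M$ eigenvectors of $I-D_W^{-1/2}WD_W^{-1/2}$, with eigenvalues $\lambda_1\le\dots\le\lambda_M$.

The labels $\widehat y$ come from any $M$-means solution whose cost is at most $\alpha\ge1$ times the optimum. The input may be the rows of $D_W^{-1/2}U$ or the normalized rows of $U$ (Ng et al., 2001). A zero row is normalized to any unit vector. We write $\operatorname{err}(\widehat y,y)$ for the fraction of wrong labels under the best relabeling.

With $Z_{ik}=\mathbf 1_{\{y_i=k\}}$, the *embedding error* is

$$\operatorname{emb}(W)=\min_{A\in\mathbb R^{M\times M}}\frac1n\big\|D_W^{-1/2}UA-Z\big\|_F^2\le1. \tag{1}$$

It measures how far the class indicators are from the computed eigenspace. We set it to one if some degree is zero.

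### 3.2 Anchors, models, and witness paths

We first build an infinite *template graph*. Each of its nodes has a *site* in $\mathbb R^D$. The construction uses only $d,D,M,\vartheta$ and a radius $r$.

Put $J=Md+1$. Choose $w_1,\dots,w_J$ in the unit ball of $\mathbb R^d$, with every $d+1$ of them affinely independent. There is then $C_0\ge1$ such that, for any distinct $j_0,\dots,j_d$, every unit vector of $\mathbb R^d$ has the form

$$\sum_{s=1}^d b_s(w_{j_s}-w_{j_0}),\qquad\sum_s|b_s|\le C_0. \tag{2}$$

Set

$$\eta=\frac{\vartheta}{39C_0+9}\le\frac1{48},\qquad \ell=r/5,\qquad h=\eta\ell.$$

Fix a finite $\eta$-net $\mathcal P$ of the rank-$d$ orthogonal projectors. For each $P\in\mathcal P$, fix a linear isometry $O_P:\mathbb R^d\to\operatorname{range}P$. The *anchors* are the points of $(h/\sqrt D)\mathbb Z^D$, so every point of space is within $h/2$ of an anchor.

A *model* is a pair $(a,P)$ of an anchor and a member of $\mathcal P$. It is a template node with site $a$. Consider each ordered pair of distinct models $(a,P),(a',P')$ with

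$$\|a-a'\|\le2h,\qquad\|P-P'\|\le3\eta.$$

Join them by a path with $J$ new interior nodes, whose sites are $a+\ell O_Pw_j$ for $1\le j\le J$. We call the path a *link* and its interior nodes *witnesses*. Different links have different witnesses, even when their sites coincide.

### 3.3 Assignment from position alone

Every ball of radius $10h$ contains the sites of at most $Q$ nodes, where $Q$ is independent of $r$. Color the nodes greedily with $0,\dots,Q-1$, so that distinct nodes whose sites are within $10h$ have different colors.

Next we color space. Along a unit segment, $\operatorname{dist}(\cdot,\mathbb Z^D)^2$ is piecewise quadratic with leading coefficient one, and hence is not constant. By periodicity and compactness, $\operatorname{dist}(\cdot,\mathbb Z^D)$ has oscillation at least some $\omega\in(0,1]$ on every unit segment. Define

$$\kappa=Q/\omega,\qquad\phi(x)=\kappa\operatorname{dist}(x/h,\mathbb Z^D),\qquad\operatorname{col}(x)=\lfloor\phi(x)\rfloor\bmod Q. \tag{3}$$

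A point $x$ *occupies* a node if it is within $5h$ of the node's site and has the node's color. Each point occupies at most one node.

### 3.4 A radius-supported graph with two weights

We take the colored template at radius $r$ to be the dilation of the one at radius $1$. There is then a symmetric function $\psi:\mathbb R^D\times\mathbb R^D\to\{0,1\}$, depending only on $(d,D,M,\vartheta)$, such that $\psi(x/r,x'/r)=1$ exactly when $x,x'$ occupy equal or adjacent nodes. Such points are at most $2\ell+10h<r$ apart. The affinity is

$$W_{ij}=\mathbf 1_{\{\|x_i-x_j\|\le r\}}\big(n^{-3}+\psi(x_i/r,x_j/r)\big),\qquad i\ne j. \tag{4}$$

The template serves only to define $\psi$. The graph passed to the backend has the $n$ observations as its vertices.

## 4 Recovery without Tangents and Its Limits

We state the two constructions first and then the lower bound. The proofs are in Appendices A–C.

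### 4.1 Recovery by a fixed function of two positions

**Theorem 4.1 (Position-only recovery).** *For every $\vartheta$-separated configuration there is a constant $C$, unchanged by rigid motions of the configuration, with the following property. Suppose that*

$$C(\log n/n)^{1/d}\le r\le1/C,\qquad\nu\le r/C.$$

*Then, with probability at least $1-n^{-2}$, the affinity (4) satisfies*

$$\operatorname{err}(\widehat y,y)\le C\alpha r,\qquad\operatorname{emb}(W)\le Cr,\qquad nr^d/C\le\bar d\le d_{\max}\le Cnr^d.$$

Suppose $\alpha$ is bounded and $\nu=o(r)$. Any one sequence with $r\to0$ and $nr^d/\log n\to\infty$ is then consistent for all $\vartheta$-separated configurations with the given $d,D,M$.

The mechanism is as follows. If all $Md+1$ witnesses of a link are occupied, then $d+1$ of them are occupied from one manifold. Both ends of the link must then be close to a tangent plane of that manifold. A heavy path therefore cannot pass from the models of one manifold to those of another. Individual heavy edges may still join different manifolds, but only near an intersection.

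### 4.2 Random tangents suffice for curves

For curves, the anchors and colors are unnecessary. Attach to each observation an independent uniformly random rank-one projector $P_i$, independent of the sample. Let $\Pi_{ij}$ be the projector onto the direction of $x_i-x_j$. For $i\ne j$, define

$$W_{ij}=\mathbf 1_{\{\|x_i-x_j\|\le r\}}\Big(n^{-3}+\mathbf 1_{\{\|P_i-\Pi_{ij}\|\le\delta\}}\mathbf 1_{\{\|P_j-\Pi_{ij}\|\le\delta\}}\Big). \tag{5}$$

**Theorem 4.2 (Recovery from uninformative projectors).** *Let $d=1$ and $\nu=0$, and suppose that distinct curves have distinct tangents at every common point. Take $\delta=(\log n)^{-5}$ and $r=(\log n)^{5D-3}/n$. With probability tending to one, the affinity (5) gives*

$$\operatorname{err}(\widehat y,y)\le C\alpha\,\frac{(\log n)^{20D-18}}{n},$$

*where $C$ depends on the configuration.*

Formula (5) is invariant under rigid motions and needs no angle bound. The theorem includes the crossing segments of Anonymous (2027) at every nonzero angle, although only a vanishing fraction of the projectors are nearly correct. Unlike the ITC affinity, (5) compares each projector with the chord.

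### 4.3 What omitting the representation costs

Let $X_1,X_2$ be the sections of the unit ball of $\mathbb R^{d+1}\subset\mathbb R^D$ by two coordinate hyperplanes. For $d=1$, these are two orthogonal segments. A *placement* is their image under a rigid motion of $\mathbb R^D$. For even $n$, draw $n/2$ uniform noiseless observations from each placed disc.

An affinity is *oblivious with radius $r$* if

$$W_{ij}=w\big((x_i,\zeta_i),(x_j,\zeta_j)\big).$$

Here $w$ is bounded, measurable, symmetric and nonnegative, and vanishes when $\|x_i-x_j\|>r$. The marks $\zeta_i$ are i.i.d. in any measurable space and independent of the sample. The function and the law of the marks may depend on $n$, but not on the placement. Both (4) and (5) are oblivious.

Such an affinity is *$\chi$-regular* if every placement satisfies

$$0<(\mathbb E\,d_{\max}^2)^{1/2}\le\chi\,\mathbb E\,\bar d. \tag{6}$$

This is a one-sided analogue of the degree balance used by Anonymous (2027, Section B.14).

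**Theorem 4.3 (Lower bound for oblivious affinities).** *For every $d$ and $\chi$ there is $c>0$ with the following property. Let $n\ge1/c$ be even, and consider any $\chi$-regular oblivious affinity with radius $r\le c$. There is a placement at which, with probability at least $0.9$,*

$$\operatorname{emb}(W)\ge c(\log n/n)^{1/d}. \tag{7}$$

*On the same event, every partition $y'$ into two parts of positive volume satisfies*

$$\operatorname{Ncut}(y')+\operatorname{err}(y',y)\ge c(\log n/n)^{1/d}. \tag{8}$$

Here the volume of a part is the sum of its degrees, and $\operatorname{Ncut}$ is the cut weight times the sum of the two reciprocal volumes.

**Corollary 4.4 (Optimal order).** *Fix $d<D$ and a sufficiently large $\chi$. Among $\chi$-regular oblivious affinities with radius tending to zero, the best embedding error that can be guaranteed with probability $1/2$ at every placement has order $(\log n/n)^{1/d}$.*

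*Proof.* The lower bound is (7). For the upper bound, use Theorem 4.1 with $\vartheta=1$ and $r=C(\log n/n)^{1/d}$. The degrees in (4) never exceed $2n$. Hence $\mathbb E\,d_{\max}^2\le(Cnr^d)^2+4$ and $\mathbb E\,\bar d\ge nr^d/(2C)$, which gives (6). □

With exact tangents, one can delete all edges between the two discs. The embedding error is then zero whenever the radius graph on each disc is connected. Corollary 4.4 therefore measures what the representation contributes.

Inequality (8) also shows that, at the placement in question, the generating partition has normalized cut at least $c(\log n/n)^{1/d}$. By contrast, the graph (4) has $\lambda_2=O(n^{-3})$. Its eigenvectors find a nearby partition with a much smaller cut.

## 5 Discussion and Conclusion

For smooth manifolds with separated tangent spaces, vanishing clustering error requires neither tangent estimates nor multiway weights. A fixed pairwise graph can verify tangent planes through its connectivity. Its embedding error has the optimal order among local, degree-regular oblivious affinities.

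These results do not assert that the product affinity of ITC tolerates uninformative projectors. Our constants are large, the two edge weights differ by a factor of about $n^3$, and we make no claim of practical performance. The lower bound applies to the embedding and to partitions with small normalized cut. It does not bound the label error of two-means alone. That question, and the necessity of (6), remain open here.

## A Geometric and Spectral Preliminaries

In Appendices A and B, the positive constants $c,C$ may change between lines. They depend only on $\vartheta$ and on the configuration up to rigid motion.

### A.1 Geometric facts

The following hold for all sufficiently small $t>0$, with $\mathbb B$ denoting a Euclidean ball.

**(G1)** We have $\mu_k(\mathbb B(p,t))\ge ct^d$ for $p\in\mathcal M_k$, and $\mu_k(\mathbb B(x,t))\le Ct^d$ for all $x$.

**(G2)** For $p,p'\in\mathcal M_k$,

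$$\|T_k(p)-T_k(p')\|\le C\|p-p'\|,\qquad\|(I-T_k(p))(p'-p)\|\le C\|p-p'\|^2.$$

**(G3)** Let $\mathcal M_k^t$ consist of the points at geodesic distance at least $2t$ from the boundary, or all points if there is no boundary. This set is connected, and every point of $\mathcal M_k$ is within $2t$ of it. If $p\in\mathcal M_k^t$ and $v$ is tangent at $p$ with $\|v\|\le t$, then $\operatorname{dist}(p+v,\mathcal M_k)\le Ct^2$.

**(G4)** If $k\ne l$, $p\in\mathcal M_k$, $p'\in\mathcal M_l$ and $\|p-p'\|\le t$, then $\|T_k(p)-T_l(p')\|>2\vartheta/3$.

**(G5)** If $k\ne l$, then $\mu_k\{p:\operatorname{dist}(p,\mathcal M_l)\le t\}\le Ct$.

The first three are standard consequences of smoothness and compactness, using a boundary collar and the exponential map for (G3). If (G4) failed for a sequence $t\to0$, a limit point would contradict $\vartheta$-separation.

For (G5), take a common point and a vector tangent there to $\mathcal M_k$ but not to $\mathcal M_l$. Locally there is a smooth function $F$ that vanishes on $\mathcal M_l$ and has nonzero derivative along this vector. It can serve as a coordinate on $\mathcal M_k$, and $|F|\le Ct$ on the set in question. Finitely many such neighborhoods cover the intersection. Outside them, $\mathcal M_k$ has positive distance from $\mathcal M_l$.

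### A.2 Recovery from backbones

Write $\mathcal E(u)=\sum_{i<j}W_{ij}(u_i-u_j)^2$. The normalized Laplacian eigenvalues are the min–max values of $\mathcal E(u)/\sum_id_iu_i^2$.

**Lemma A.1 (Backbone criterion).** *Let $R$ be a simple graph on the observations with degrees at most $\Delta\le n$, and let $H$ be a subgraph. Put $W=H+\gamma R$ with $\gamma=n^{-3}$. Suppose there are $\beta\in(0,1]$, sets $S_k\subset I_k$, a labeling $z\in\{1,\dots,M\}^n$, and a set $B$ with $|B|\le\varepsilon n$, such that:*

1. *Each $S_k$ lies in one component of $H$, and each of its vertices has at least $\beta\Delta$ neighbors in $H$.*
2. *Each vertex of $I_k$ has at least $\beta\Delta$ $R$-neighbors in $S_k$.*
3. *The labeling $z$ is constant on components of $H$ and equals $k$ on $S_k$. Every $R$-edge whose ends have different $z$-labels meets $B$.*

*Then $\bar d\ge\pi_0\beta^2\Delta$, and for a constant $C$ depending only on $M,\pi_0$,*

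$$\operatorname{emb}(W)\le C\varepsilon/\beta^3,\qquad\operatorname{err}(\widehat y,y)\le C\alpha\varepsilon/\beta^3.$$

*Proof.* **Coercivity.** Fix $s_k\in S_k$. Each $j\in S_k$ is joined to $s_k$ by a path of fewer than $n$ edges of $H$. Cauchy–Schwarz gives $(u_j-u_{s_k})^2\le n\mathcal E(u)$. For $i\in I_k$, averaging over its neighbors in $S_k$ yields

$$(u_i-u_{s_k})^2\le\frac2{\beta\Delta}\sum_{j\in S_k}R_{ij}(u_i-u_j)^2+2n\mathcal E(u).$$

Sum over $i$ and use $n^2\le1/(\beta\Delta\gamma)$ to obtain

$$\sum_i(u_i-u_{s_{y_i}})^2\le\frac{6}{\beta\Delta\gamma}\mathcal E(u). \tag{9}$$

**Small eigenvalues.** Double counting in condition 2 gives $|S_k|\ge\beta|I_k|$. Thus $\sum_{i\in S_k}d_i\ge\pi_0\beta^2n\Delta$, which proves the bound on $\bar d$. For $a\in\mathbb R^M$, the vector $u_i=a_{z_i}$ satisfies

$$\mathcal E(u)\le2\gamma\varepsilon n\Delta\|a\|^2,\qquad\sum_id_iu_i^2\ge\pi_0\beta^2n\Delta\|a\|^2.$$

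These vectors form an $M$-dimensional space, so $\lambda_M\le2\gamma\varepsilon/(\pi_0\beta^2)$.

Put $Y=\sqrt{n\Delta}\,D_W^{-1/2}U$ and $c_k=Y_{s_k}$. Each column of $Y$ has energy at most $n\Delta\lambda_M$. By (9),

$$\frac1n\sum_i\|Y_i-c_{y_i}\|^2\le e_0:=\frac{12M\varepsilon}{\pi_0\beta^3}. \tag{10}$$

Both error bounds are trivial if $e_0>1/8$, so assume $e_0\le1/8$.

**Separation of the centers.** Since $d_i\le2\Delta$, the numbers $v_k=\sum_{i\in I_k}d_i/(n\Delta)$ are at most $2$. Let $G$ have rows $\sqrt{v_k}\,c_k$, and put $F_{ik}=\sqrt{d_i/(n\Delta v_k)}\,\mathbf 1_{\{i\in I_k\}}$. Both $F$ and $U$ have orthonormal columns, and (10) gives $\|U-FG\|_F^2\le2e_0\le1/4$. The singular values of $G$ therefore lie in $[1/2,3/2]$.

The matrix $\Gamma$ with rows $c_k$ consequently has least singular value at least $1/\sqrt8$. Hence

$$\operatorname{emb}(W)\le n^{-1}\|Y\Gamma^{-1}-Z\|_F^2\le8e_0.$$

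Also $\|c_k\|\ge1/\sqrt8$, and $\|c_k-c_l\|\ge1/2$ for $k\ne l$.

Normalizing the rows of $G$ leaves its least singular value at least $1/3$. The vectors $c_k/\|c_k\|$ are thus at least $1/3$ apart. The normalized row $Y_i$, which equals the normalized row $U_i$, is within $2\|Y_i-c_{y_i}\|/\|c_{y_i}\|$ of $c_{y_i}/\|c_{y_i}\|$. So either input to $M$-means has mean squared distance at most $32e_0$ from class centers that are at least $1/3$ apart.

**Rounding.** The returned cost is at most $32\alpha e_0n$. The squared distances between each observation's returned center and its class center therefore sum to at most $128\alpha e_0n$. Call an observation good if this distance is below $1/6$. At most $4608\alpha e_0n$ observations are not good.

If $4608\alpha e_0\ge\pi_0$, the claim is trivial. Otherwise every class has a good observation. A returned center can be at distance below $1/6$ from only one class center, so this matches the $M$ returned centers bijectively with the classes. All good observations are labeled correctly under that matching. □

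## B Proofs of the Recovery Theorems

In B.1–B.3, we take $r$ and $\nu/r$ sufficiently small. In particular $\nu\le h/(9\kappa)$, and any term $C\ell^2$ is at most $h/(9\kappa)$. This is possible because $h/r$ and $\kappa\ge1$ are fixed.

### B.1 Nodes near a manifold are occupied

Call a node *$k$-supported* if its site is within $3h$ of $p+v$, for some $p\in\mathcal M_k^{2\ell}$ and some tangent vector $v$ at $p$ with $\|v\|\le\ell$.

**Lemma B.1 (Occupancy).** *For each $k$-supported node there is a set of $\mu_k$-measure at least $cr^d$ such that any observation whose latent point lies in that set occupies the node. There are at most $Cr^{-d}$ such nodes.*

*Proof.* Let $j$ be the node's color. Take a segment of length $h$ that starts at $p+v$ and is parallel to the tangent space at $p$. By (3), the values of $\phi$ on it cover a closed interval of length $Q$. So the segment contains a point $x^*$ with $\phi(x^*)\equiv j+1/2\pmod Q$.

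The function $\phi$ is $(\kappa/h)$-Lipschitz. Every point of $\mathbb B(x^*,h/(3\kappa))$ therefore has color $j$. It is also within $5h$ of the site, and hence occupies the node.

By (G3), some $p^*\in\mathcal M_k$ is within $h/(9\kappa)$ of $x^*$. A latent point in $\mathbb B(p^*,h/(9\kappa))$ gives an observation in the preceding ball, whatever its noise. The measure bound follows from (G1).

Finally, supported sites are within $4h$ of $\mathcal M_k$. By (G1), this neighborhood is covered by $Cr^{-d}$ balls of radius $10h$, each containing the sites of at most $Q$ nodes. □

### B.2 An occupied link certifies a tangent

A model $(a,P)$ has *type $k$* if some $p\in\mathcal M_k$ satisfies

$$\|a-p\|\le2\ell,\qquad\|P-T_k(p)\|\le\vartheta/3.$$

By (G4) with $t=4\ell$, a model has at most one type.

**Lemma B.2 (Witness certificate).** *If every witness of a link is occupied by an observation, then its two ends have a common type.*

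*Proof.* Let the link go from $(a,P)$ to $(a',P')$. For each $j$ there is a latent point $p_j$ with $\|p_j-a-\ell O_Pw_j\|\le6h$. Since $J=Md+1$, some $p_{j_0},\dots,p_{j_d}$ lie on one manifold $\mathcal M_k$. Their mutual distances are at most $3\ell$. With $T=T_k(p_{j_0})$, fact (G2) gives

$$\ell\,\|(I-T)O_P(w_{j_s}-w_{j_0})\|\le12h+C\ell^2\le13h.$$

By (2), $\|(I-T)P\|\le13C_0\eta$. For projectors of equal rank, this norm equals $\|P-T\|$, because both are the sine of the largest principal angle. Hence $P$ and $P'$ are within $(13C_0+3)\eta=\vartheta/3$ of $T$. Both anchors are within $\ell+8h\le2\ell$ of $p_{j_0}$. □

### B.3 Proof of Theorem 4.1

Let $R$ be the radius-$r$ graph, and let $H$ consist of the pairs with $\psi=1$. Let $B$ be the set of observations whose latent point is within $2r$ of a manifold other than their own. Consider the following events:

- Every $k$-supported node has at least $cnr^d$ latent points from $I_k$ in the set given by Lemma B.1.
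- Every latent point has at most $\Delta:=Cnr^d$ others within distance $2r$.
- We have $|B|\le Cnr$.

Each count is a sum of independent indicators, after conditioning on the central point in the second event. Lemma B.1, (G1) and (G5) bound the means. There are $O(n)$ counts, so Chernoff's inequality bounds the total failure probability by $Cn\exp(-cnr^d)$. This is at most $n^{-2}$ when the constant in the theorem is large enough.

Work on these events. The degrees of $R$ are at most $\Delta$, and $\Delta\le n$ for small $r$. We verify Lemma A.1 with $\beta=c$ and $\varepsilon=Cr$.

**Condition 1.** Call $(a,P)$ *correct at* $p\in\mathcal M_k^{2\ell}$ if $\|a-p\|\le h/2$ and $\|P-T_k(p)\|\le\eta$. Every such $p$ has a correct model. That model is $k$-supported and has type $k$. The witnesses on every link leaving it are also $k$-supported, since

$$\|a+\ell O_Pw_j-(p+\ell T_k(p)O_Pw_j)\|\le h/2+\ell\eta<3h.$$

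Suppose two distinct models are correct at $p,p'\in\mathcal M_k^{2\ell}$ with $\|p-p'\|\le h$. Their anchors are within $2h$, and their projectors are within $2\eta+Ch\le3\eta$. They are therefore joined by a link, all of whose nodes are occupied.

Let $S_k$ be the members of $I_k$ that occupy a model correct at some point of $\mathcal M_k^{2\ell}$. Since $\mathcal M_k^{2\ell}$ is connected, $S_k$ lies in one component of $H$. The occupants of a node form a clique in $H$, so each member of $S_k$ has at least $cnr^d-1$ neighbors.

**Condition 2.** If $i\in I_k$, then $q_i$ is within $4\ell$ of some $p\in\mathcal M_k^{2\ell}$. Every occupant of a model correct at $p$ is within $\nu+4\ell+h/2+5h\le r$ of $x_i$. This gives at least $cnr^d-1$ neighbors in $S_k$.

**Condition 3.** An observation occupying no node is isolated in $H$, and we put $z_i=y_i$. Every other component of $H$ consists of the occupants of one component $\mathcal C$ of the template restricted to its occupied nodes. Witnesses have degree two in the template. A simple path between models in $\mathcal C$ is therefore a concatenation of fully occupied links. There are two cases.

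Suppose $\mathcal C$ contains a model of type $k$. By Lemma B.2 and uniqueness of types, all its models have type $k$. Put $z=k$ on its occupants. Every site in $\mathcal C$ is within $\ell+2h$ of the anchor of one of these models. The occupants' latent points are thus within $3\ell+8h\le r$ of $\mathcal M_k$.

Otherwise, Lemma B.2 shows that $\mathcal C$ contains at most one model. All its sites are then within $\ell+2h$ of one anchor, so the occupants' latent points have mutual distances at most $2\ell+16h\le r$. Give all of them the generating label of one occupant.

In both cases, $z_i\ne y_i$ implies $i\in B$. The first case gives $z=k$ on $S_k$. If an edge of $R$ avoids $B$, its latent endpoints are within $2r$ and so have the same generating label. They then have the same $z$-label.

Lemma A.1 and $d_{\max}\le2\Delta$ give all the stated bounds. □

### B.4 Proof of Theorem 4.2

Put $\beta_0=\delta^{D-1}$, so that $nr\beta_0=(\log n)^2$. A uniform rank-one projector is within $t\le1$ of a fixed one with probability between $ct^{D-1}$ and $Ct^{D-1}$.

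Let $R$ be the radius-$r$ graph, and let $H$ consist of its edges that pass both alignment tests in (5). Define $B$ as in B.3. With probability tending to one, the degrees of $R$ are at most $\Delta=Cnr$, and $|B|\le Cnr$. If an edge $ij$ of $R$ lies within curve $k$, then (G2) gives, for large $n$,

$$\|\Pi_{ij}-T_k(x_i)\|\le Cr\le\delta/2. \tag{11}$$

**Backbones.** Let $S_k=\{i\in I_k:\|P_i-T_k(x_i)\|\le\delta/2\}$. By (11), any two members of $S_k$ within distance $r$ are adjacent in $H$.

Divide each curve into arcs of length between $r/4$ and $r/2$. With probability at least $1-Cn\exp(-c(\log n)^2)$, every arc of curve $k$ contains at least $cnr\beta_0$ members of $S_k$. Conditions 1 and 2 of Lemma A.1 follow with $\beta=c\beta_0$.

**Separation.** The lifted curves $\{(x,T_k(x)):x\in\mathcal M_k\}$ are disjoint compact sets. In the metric $\|x-x'\|+\|P-P'\|$, their mutual distances are at least some $4\rho>0$. Let $\rho_k(i)$ be the distance from $(x_i,P_i)$ to the $k$th lift. Then $\rho_k(i)+\rho_l(i)\ge4\rho$ for $k\ne l$.

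By (11), both ends of an $H$-edge within curve $l$ have $\rho_l\le2\delta$. For each $k$, their values of $\rho_k$ are therefore both below $\rho$ or both above $2\rho$.

Now consider edges between different curves. By (G1) and (G5), two observations from different curves are within distance $r$ with probability at most $Cr^2$. The expected number of such $H$-edges is at most

$$Cn^2r^2\beta_0^2=C(\log n)^4.$$

With probability tending to one, there are at most $(\log n)^{9/2}$ of them. Along each, $\rho_k$ changes by at most $r+2\delta\le3\delta$. The intervals between their endpoint values thus have total length at most $3(\log n)^{-1/2}<\rho$. For each $k$, we can therefore choose $t_k\in(\rho,2\rho)$ outside the corresponding interval of every $H$-edge.

Let $V_k$ consist of the vertices that are not isolated in $H$ and have $\rho_k<t_k$. These sets are disjoint, and each is a union of components of $H$. Moreover, $V_k$ contains every vertex of $I_k$ with an $H$-neighbor in $I_k$. In particular it contains $S_k$.

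Put $z=k$ on $V_k$, $z_i=y_i$ on vertices isolated in $H$, and $z=1$ elsewhere. If $z_i\ne y_i$, then $i$ has an $H$-neighbor on another curve, so $i\in B$. Condition 3 follows as in B.3. Lemma A.1 now gives

$$\operatorname{err}(\widehat y,y)\le C\alpha r/\beta_0^3=C\alpha(\log n)^{20D-18}/n.\qquad\square$$

## C Proof of the Lower Bound

Constants here depend only on $d$ and $\chi$. We take $n$ large and $r\le1/4$. Define the generating cut and the total weighted edge length by

$$\mathrm{cut}=\sum_{i\in I_1,\,j\in I_2}W_{ij},\qquad\Lambda=\sum_{i<j}W_{ij}\|x_i-x_j\|.$$

Let $K(x,x')$ be the expectation of $w$ over two independent marks.

### C.1 Some placement has a large cut

**Lemma C.1 (Averaging over placements).** *There are a constant $C_1=C_1(d)$ and a placement such that $\mathbb E\Lambda\le C_1\mathbb E\,\mathrm{cut}$.*

*Proof.* Choose a random motion $gx=Ox+b$. Here $O$ is Haar distributed on the orthogonal group, and $b$ is independent with density proportional to $\exp(-\|b\|)$. For a fixed unit vector $v$, put $\overline K(t)=\mathbb EK(b,b+tOv)$.

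If $\|x\|\le1$, the conditional density of $gx$ given $O$ is within a factor $e$ of the density of $b$. Hence, for $x,x'\in X_1\cup X_2$,

$$e^{-1}\overline K(\|x-x'\|)\le\mathbb EK(gx,gx')\le e\,\overline K(\|x-x'\|).$$

The distance between independent uniform points of one disc has density at most $Ct^{d-1}$.

For points on different discs, write $x=(s,0,u)$ and $x'=(0,s',u')$ with $u,u'\in\mathbb R^{d-1}$. Their difference $(s,-s',u-u')$ has a bounded density on $\mathbb R^{d+1}$. Integrating over $\|u\|\le1/2$ shows that this density is bounded below on the ball of radius $1/4$. Their distance therefore has density between $ct^d$ and $Ct^d$ for $t\le1/4$.

Averaging over both the motion and the sample gives

$$\mathbb E\Lambda\le Cn^2\int_0^rt^d\,\overline K(t)\,dt\le C_1\mathbb E\,\mathrm{cut}.$$

All terms are finite, so the inequality holds for at least one motion. □

Fix this placement from now on, and rescale $w$ so that $\mathbb E\bar d=1$. The rescaling changes neither the embedding error nor normalized cuts. We now have $\mathbb E\sum_{i<j}W_{ij}=n/2$ and $\mathbb E\,d_{\max}^2\le\chi^2$.

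### C.2 Regularity forces long edges

**Lemma C.2 (Mean edge length).** *We have $\mathbb E\Lambda\ge cn(\log n/n)^{1/d}$.*

*Proof.* Put $L=\epsilon\log n$ and $t=(L/n)^{1/d}$, where $\epsilon=\epsilon(d,\chi)>0$ is chosen below. It suffices to show that edges of length at most $t$ have expected total weight below $n/4$. Suppose otherwise.

Partition each disc into the Voronoi cells of a maximal $t$-separated subset. The count $N_E$ of a cell $E$ includes only observations generated by that disc. There are at most $Cn/L$ cells, and each expected count lies in $[cL,CL]$. Each cell is within distance $t$ of at most $C$ cells, including itself; call such pairs *near*. These constants depend only on $d$.

Let $K_{EE'}$ be the average of $K$ over $E\times E'$. Given the cell memberships, the observations are independent and uniform in their cells. Considering the degree of one observation in $E$ gives

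$$\mathbb E[d_{\max}\mid\text{memberships}]\ge(N_{E'}-1)K_{EE'}\quad\text{whenever }N_E\ge1. \tag{12}$$

For large $n$, the event $\{N_E\ge1,\ N_{E'}\ge2\}$ has probability at least $1/2$. Thus $K_{EE'}\le2\chi$.

Our supposition implies $\sum_{\text{near}}K_{EE'}\ge cn/L^2$. For a small constant $c_1=c_1(d)$, the pairs with $K_{EE'}<c_1/L$ contribute at most half of this lower bound. At least $cn/(4\chi L^2)$ near pairs therefore have $K_{EE'}\ge c_1/L$. Each cell belongs to boundedly many near pairs, so for large $n$ we can select at least $n^{3/4}$ of them, no two sharing a cell.

Let $s=\lceil4\chi L/c_1\rceil+1$. For a selected pair, write $N_{E'}\sim\operatorname{Binomial}(N,p)$ with $N=n/2$. When $L\ge1$ and $n$ is large,

$$\Pr(N_{E'}=s)\ge(Np/s)^s(1-p)^N\ge\exp(-C_2L),$$

where $C_2$ depends on $d,\chi$ but not on $\epsilon$. Given $N_{E'}=s$, the cell $E$ is nonempty with probability at least $1/2$. Choose $\epsilon=1/(2C_2)$. The event $\{N_E\ge1,\ N_{E'}\ge s\}$ then has probability at least $n^{-1/2}/2$.

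The coordinates of independent multinomial vectors are negatively associated. In particular, decreasing events on disjoint sets of coordinates have joint probability at most the product of their probabilities (Joag-Dev & Proschan, 1983). The probability that none of the selected events occurs is therefore at most $\exp(-n^{1/4}/2)\le1/2$. By (12),

$$\mathbb E\,d_{\max}\ge\tfrac12(s-1)c_1/L\ge2\chi,$$

which contradicts $\mathbb E\,d_{\max}^2\le\chi^2$. □

### C.3 Proof of Theorem 4.3

Put $m=\mathbb E\,\mathrm{cut}$. Lemmas C.1 and C.2 give

$$m\ge cn(\log n/n)^{1/d}\ge c\log n,\qquad\mathbb E\Lambda\le C_1m. \tag{13}$$

**Concentration.** Let $\Sigma$ be the sum of $W_{ij}$ over any fixed set of unordered pairs. Weights on disjoint pairs are independent. The weights on pairs meeting a given pair sum to at most $2d_{\max}$. Therefore

$$\operatorname{Var}\Sigma\le2\mathbb E[d_{\max}\Sigma]\le2\chi(\mathbb E\Sigma^2)^{1/2}.$$

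It follows that $(\mathbb E\Sigma^2)^{1/2}\le\mathbb E\Sigma+2\chi$, and hence $\operatorname{Var}\Sigma\le2\chi(\mathbb E\Sigma+2\chi)$. By (13) and Chebyshev's inequality, with probability $1-o(1)$,

$$\mathrm{cut}\ge m/2,\qquad n/2\le\sum_id_i\le2n.$$

By Markov's inequality, each of the bounds

$$d_{\max}\le5\chi,\qquad\Lambda\le25C_1m$$

fails with probability at most $1/25$.

For a small constant $\rho=\rho(d,\chi)$, with probability $1-o(1)$, every ball of radius $\rho$ contains at most $n/(20\chi)$ observations. To see this, apply the law of large numbers to the balls of radius $3\rho$ around a finite $\rho$-net of the discs.

The $o(1)$ terms are uniform over the affinities considered. For large $n$, all these bounds hold together with probability at least $0.9$. Work on that event.

**The second eigenvalue.** If a degree vanishes, (7) holds by convention. Otherwise let $\bar x$ be the degree-weighted mean of the observations. The ball $\mathbb B(\bar x,\rho)$ carries total degree at most $n/4$, so $\sum_id_i\|x_i-\bar x\|^2\ge\rho^2n/4$. Apply the variational characterization of $\lambda_2$ to each coordinate and sum:

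$$\lambda_2\,\frac{\rho^2n}4\le\sum_{i<j}W_{ij}\|x_i-x_j\|^2\le r\Lambda.$$

Thus $\lambda_2\le Crm/n$.

**The embedding.** Let $f$ be the indicator of $I_1$, and let $u$ be its Euclidean projection onto the column space of $D_W^{-1/2}U$. Then $\|u\|^2\le n$ and $\|f-u\|^2\le n\operatorname{emb}(W)$. Since $u$ lies in that column space,

$$\mathcal E(u)\le\lambda_2\sum_id_iu_i^2\le Crm.$$

Every vector $v$ satisfies $\mathcal E(v)\le2d_{\max}\|v\|^2$. Consequently

$$\frac m2\le\mathrm{cut}=\mathcal E(f)\le2\mathcal E(u)+2\mathcal E(f-u)\le2Crm+20\chi n\operatorname{emb}(W).$$

For $r\le1/(8C)$, this gives $\operatorname{emb}(W)\ge m/(80\chi n)$. Together with (13), it proves (7).

**Other partitions.** Moving one vertex changes a cut by at most $d_{\max}$. The cut of $y'$ is therefore at least $m/2-5\chi n\operatorname{err}(y',y)$. It is also at most $2n\operatorname{Ncut}(y')$, because each part has volume at most $2n$. Comparing the two bounds and using (13) proves (8). □
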